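# CAPPED PIVOTAL DECODING: OPTIMAL OCCUPANCY UNDER CAUSAL COUPLING AND REPEATED PRUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel autoregressive samples can be correlated while each lane keeps its next-token law given everything observed so far. In an unpruned run, prefix-balanced decoding (PBD) is known to minimize each prefix count in convex order under this contract. That theorem covers neither repeated pruning nor answers spread over several prefixes. We treat both with one sampler, capped pivotal decoding (CPD). Among all causal couplings and all adaptive pruning controllers with the same expected work at each node, CPD minimizes every count in convex order, and we characterize all policies that do so. It hits every set of outputs at least half as often as any such policy. If one of them obeys a hard width $W$ on a tree of depth $d$, CPD stays below width $(\sqrt W+O(\log(d/\eta)))^2$ with probability $1-\eta$. With $K$ lanes and no pruning, the factor one half improves to the best possible $1-(1-1/K)^K$, compared with $1/K$ for PBD. We also identify exactly which nonseparable costs never suffer from deeper balancing.

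## 1 INTRODUCTION

A batch of correct samples need not be an independent batch. Arithmetic and quasi-Monte Carlo decoders use dependence to spread their outputs while keeping the law of each one (Vilnis et al., 2023; Li et al., 2026). Anonymous (2027) imposed a stronger contract, under which each lane's next-token law must survive inspection of all current prefixes. Their main theorem states that PBD minimizes every prefix count in convex order among all unpruned couplings that meet this contract. They also prove optimality of the continuation after a single common selection. They leave repeated adaptive pruning and arbitrary semantic unions open, and show that PBD can hit a union less often than independent and identically distributed (IID) sampling.

Both cases matter in use. A controller that inspects a batch may discard lanes at every step, and a correct answer usually has many surface forms. Our question is therefore: *is there still a universal optimum when the competitor chooses both the coupling and a history-dependent pruning rule, and can that optimum also protect every set of outputs?*

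The answer is yes. *Capped pivotal decoding* truncates each prefix group at a cap and divides the remaining lanes by pivotal rounding. Each operation is classical. We show that together they dominate every policy at every node, at exactly that policy's expected work. The caps use no off-path information, whereas the competitor may use the whole history. The unpruned theorem is the case in which no cap binds.

The same sampler controls sums of counts. An invariant linking variance to the marginal value of one lane shows that every union count has variance at most its mean, for all caps and depths. This gives a coverage guarantee against all controllers and nearly preserves hard width budgets. Without pruning, a sum-of-squares certificate gives a stronger comparison with IID sampling. Exact examples in Section 5 show why several natural strengthenings are false.

## 2 THE PRUNING CONTRACT AND THE CAPPED CONSTRUCTION

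**Decoder, controller, and public information.** Let $\mathcal T$ be a finite rooted tree with child kernels $q_v$, prefix masses $s_v$, and leaf law $P$. We delete edges of probability zero and append edges of probability one so that every leaf has depth $d$. There are $K$ named lanes, initially at the root. Lane $r$ is at $V_t^r$ after synchronized round $t$.

At each boundary $t=0,\dots,d$, a controller may permanently discard any lanes, using the history and its own randomness. The filtration $\mathcal F_t$ records everything public after this decision, including all prefixes and controller actions so far.

**Definition 1 (Causal policy).** *A policy $\Pi$ consists of a controller and a coupling such that every lane retained at a boundary $t<d$ satisfies*
$$\mathbb P_\Pi(V_{t+1}^r=c\mid\mathcal F_t)=q_{V_t^r}(c).\tag{1}$$

Equation (1) is the round-causal contract of Anonymous (2027). Both parts of a policy may depend on the entire tree and on the target.

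Let $N_v$ count the lanes arriving at $v$ and let $R_v$ count those retained there. For a child $c$ of a node $v$ at depth $t$,
$$0\le R_v\le N_v,\qquad \mathbb E[N_c\mid\mathcal F_t]=q_v(c)R_v.\tag{2}$$
The *work profile* of a policy is $w_v=\mathbb ER_v$. It determines the expected number of generated tokens, with any node-dependent prices. By Eq. (2), it lies in
$$\mathcal W=\{w:\ 0\le w_{\rm root}\le K,\quad 0\le w_c\le q_v(c)w_v\text{ on every edge}\}.$$

**Pivotal rounding.** Write $\mathrm{Adj}(x)$ for the law on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. We use the rounding of Deville & Tillé (1998) and Srinivasan (2001). Given a nonnegative vector $x$ with integer sum, take its first two noninteger coordinates. Let their fractional parts be $\rho,\rho'$ and put $s=\rho+\rho'$. A *duel* keeps the integer parts and replaces $(\rho,\rho')$ by
$$\begin{cases}(s,0)\text{ with probability }\rho/s,\text{ otherwise }(0,s),&s<1,\\ (1,s-1)\text{ with probability }\frac{1-\rho'}{2-s},\text{ otherwise }(s-1,1),&s\ge1.\end{cases}\tag{3}$$
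Repeat until the vector is integral, and call the result $M=\mathrm{Piv}(x)$. Duels preserve the sum and all means, and they keep each coordinate between its original floor and ceiling. Hence $M_i\sim\mathrm{Adj}(x_i)$.

**Capped pivotal decoding.** Fix caps $b_v\in[0,K]$. At each occupied node, use fresh independent randomness as follows.

1. Draw $B_v\sim\mathrm{Adj}(b_v)$ and retain $R_v=\min\{N_v,B_v\}$ lanes.
2. If $v$ is not a leaf, draw the child counts from $\mathrm{Piv}(R_vq_v)$. Assign the retained lanes to these slots by a uniform permutation.

A retained lane moves to $c$ with conditional probability $\mathbb E[M_c\mid\mathcal F_t]/R_v=q_v(c)$, so Eq. (1) holds.

Given $w\in\mathcal W$, choose the caps from the root downward. Let $b_v$ be the largest solution in $[0,K]$ of
$$\mathbb E\min\{N_v,b_v\}=w_v,\tag{4}$$
where the law of $N_v$ is fixed by the caps and edge probabilities above $v$. Call this policy $\mathrm{CPD}(w)$. Each cap depends only on the data along its own root path.

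## 3 A CHARACTERIZATION OF OPTIMAL OCCUPANCY UNDER PRUNING

Write $X\preceq_{\rm cx}Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$. For a policy and $x\ge0$, define
$$G_v(x)=\mathbb E\min\{N_v,x\},\qquad H_v(x)=\mathbb E\min\{R_v,x\}.$$

**Lemma 1 (The two local bounds).** *For every policy, integer $j\ge0$, and child $c$ of $v$ with $p=q_v(c)$,*
$$H_v(j)\le\min\{w_v,G_v(j)\},\qquad G_c(j)\le p\,H_v(j/p).\tag{5}$$
*The first bound also holds at leaves. It is an equality for all $j$ exactly when some deterministic integer $k_v\ge0$ satisfies*
$$\min\{N_v,k_v\}\le R_v\le\min\{N_v,k_v+1\}\quad\text{almost surely}.\tag{6}$$
*The second is an equality for all $j$ exactly when*
$$N_c\in\{\lfloor pR_v\rfloor,\lceil pR_v\rceil\}\quad\text{almost surely}.\tag{7}$$

**Theorem 1 (Universal occupancy optimum under repeated pruning).** *For every finite tree, $K\ge1$, and $w\in\mathcal W$, the policy $\mathrm{CPD}(w)$ is well defined and has work profile $w$. For every policy $\Pi$ with that profile and every node $v$,*
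$$N_v^{\mathrm{CPD}(w)}\preceq_{\rm cx}N_v^\Pi,\qquad R_v^{\mathrm{CPD}(w)}\preceq_{\rm cx}R_v^\Pi.\tag{8}$$

Every unpruned coupling has profile $w_v=Ks_v$. For that profile all caps equal $K$, and CPD has the same node laws as PBD. Theorem 1 of Anonymous (2027) is thus Eq. (8) at one point of the polytope $\mathcal W$.

**Why local caps match global controllers.** The right sides of Eq. (5) increase with the preceding $G$ or $H$, and CPD attains both bounds at every step. It therefore maximizes all of these functions along every path. At equal means, this is convex-order minimality. Information about other prefixes can help a controller choose its work profile, but it cannot improve any node's law once the profile is fixed.

The equality cases describe all optimal policies.

**Theorem 2 (All universal optimizers cap and balance).** *Fix $w\in\mathcal W$ and positive weights $\alpha_v,\alpha'_v$. For a policy $\Pi$ with profile $w$, the following are equivalent:*

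*(i) every $N_v$ and every $R_v$ has the same law as under $\mathrm{CPD}(w)$;*

*(ii) $\Pi$ minimizes $\sum_v(\alpha_v\operatorname{Var}N_v+\alpha'_v\operatorname{Var}R_v)$ among policies with profile $w$;*

*(iii) Eq. (6) holds at every node and Eq. (7) holds on every edge.*

**Choosing the caps.** By Theorem 1, maximizing a separable concave utility under any constraints on expected work reduces to choosing one number per node. When work is priced, that choice is explicit. A bar denotes piecewise-linear interpolation.

**Corollary 1 (Optimal priced decoding).** *Let each $u_v$ be concave on $\{0,\dots,K\}$, for example a coverage reward minus a token cost. From the leaves upward, define*
$$U_v(r)=u_v(r)+\sum_{c\text{ child of }v}\bar U_c\big(\min\{rq_v(c),b_c\}\big),\qquad b_v\in\operatorname*{arg\,max}_{r\in\{0,\dots,K\}}U_v(r).$$
*CPD with these integer caps maximizes $\mathbb E\sum_vu_v(R_v)$ over all policies. Computing them takes $O(K|\mathcal T|)$ arithmetic operations.*

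## 4 SEMANTIC UNIONS, HARD BUDGETS, AND NONSEPARABLE COSTS

Theorems 1 and 2 hold with any adjacent rounding. The results of this section use the pivotal rule.

**Every union is protected under pruning.** An *antichain* is a set $C$ of nodes, none an ancestor of another. Any set of leaves is one, as is any set of nodes at a common depth. Put $R_C=\sum_{z\in C}R_z$.

**Theorem 3 (Depth-free control of unions).** *Run CPD with arbitrary caps. Let $C$ be an antichain and $m=\mathbb ER_C$. Then:*

*(a) $\operatorname{Var}R_C\le m$;*

*(b) for every policy $\Pi$ with the same work profile,*
$$\mathbb P_{\rm CPD}(R_C>0)\ge\frac m{1+m}\ge\frac12\,\mathbb P_\Pi(R_C>0);$$

*(c) for every positive $W\ge m$ and integer $j\ge1$,*
$$\mathbb P_{\rm CPD}\big(R_C\ge(\sqrt W+j)^2\big)\le4^{-j}.$$

**Proof idea.** Part (a) is too weak to serve as its own induction hypothesis, because every rounding adds variance. Let $m(n)$ be the expected yield of a subtree that receives $n$ lanes. We prove that its variance is at most
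$$m(n)-n\big(m(n)-m(n-1)\big)^2.$$
The subtracted term pays for the next rounding, and the bound is preserved by both caps and pivotal splits. Part (a) then holds conditionally after every coin toss, and a stopping-time argument gives (c).

**Hard budgets are nearly preserved.** Apply (c) to each level and take a union bound.

**Corollary 2 (Width control).** *Suppose a policy with profile $w$ never retains more than $W_t>0$ lanes at boundary $t$. Let $0<\eta<1$ and $j=\lceil\log_4((d+1)/\eta)\rceil$. With probability at least $1-\eta$, $\mathrm{CPD}(w)$ retains fewer than $(\sqrt{W_t}+j)^2$ lanes at every boundary $t$.*

**Exactly which nonseparable costs benefit from balancing.** Now consider unpruned runs. Let $\mathrm{PD}_L$ use pivotal rounding for $L$ rounds and independent continuations afterwards. Thus $\mathrm{PD}_0$ is IID, and $\mathrm{PD}=\mathrm{PD}_d$ is CPD with all caps equal to $K$. Call an unpruned causal coupling *prefix-optimal* if it has the node laws of PD.

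Label the leaves by a finite set $\mathcal A$, and let $F:\mathcal A^K\to\mathbb R$ be a symmetric cost of the output labels. We call $F$ *pair-convex* if
$$\sum_{a,a'}\sigma_a\sigma_{a'}F(a,a',a_3,\dots,a_K)\ge0\quad\text{whenever }\sum_a\sigma_a=0,\tag{9}$$
for all $a_3,\dots,a_K$. These are the conditionally $K$-positive definite kernels of Bilyk et al. (2021). Examples include:

- any convex function of the number of correct outputs;
- the squared error of a vector-valued sample mean;
- the exponential of a sum of real scores;
- the negative of the best reward, or of the sum of the $j$ best rewards.

**Theorem 4 (Nonseparable depth hierarchy).** *For $K\ge2$ and symmetric $F$, the following are equivalent:*

*(i) $F$ is pair-convex;*

*(ii) on every labeled tree, the expected cost of $\mathrm{PD}_L$ is nonincreasing in $L$;*

*(iii) on every labeled tree, some prefix-optimal coupling has expected cost at most that of $\mathrm{PD}_1$.*

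In particular, PD is never worse than IID for a pair-convex cost. For any other cost, no prefix-optimal coupling can restore the hierarchy, even if it is designed for that cost.

**Corollary 3 (Sharp semantic coverage).** *For every leaf set $C$, we have $R_C^{\rm PD}\preceq_{\rm cx}\mathrm{Bin}(K,P(C))$. With $\kappa_K=1-(1-1/K)^K$,*
$$\mathbb P_{\rm PD}(R_C>0)\ge1-(1-P(C))^K\ge\kappa_K\,\mathbb P_\Pi(R_C>0)\tag{10}$$
*for every coupling $\Pi$ of $K$ outputs with marginal $P$. No sampler chosen independently of $C$ achieves a larger constant on all trees, even against causal competitors only. For PBD the best constant is $1/K$.*

## 5 EXACT BOUNDARY EXAMPLES

**A hard budget cannot always be kept exactly.** Take $K=2$ and two equally likely root children. Each later splits evenly into a good and a bad branch, one in round 2 and the other in round 3. A competitor sends both lanes to the same root child, separates them at its split, and discards the bad lane at the final boundary. Its final width is always one.

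Any optimizer with this profile sends one lane to each root child and keeps every good lane. The two splits occur in different rounds, so Eq. (1) makes them independent. The final width is two with probability $1/4$. Some slack in Corollary 2 is therefore necessary.

**The binomial comparison fails under caps.** Take $K=2$. The root has a child $v$ of probability $3/4$, and its other child leads to $C$ with conditional probability $5/8$. One child of $v$ has probability $3/4$, has cap one, and leads to $C$ with probability $1/2$. The other leads to $C$ surely. No other cap binds.

One lane at $v$ succeeds with probability $5/8$, and two lanes at $v$ produce no success with probability $1/4$. Hence $\mathbb ER_C=9/8$ and
$$\mathbb P(R_C=0)=\tfrac12\cdot\tfrac14+\tfrac12\left(\tfrac38\right)^2=\tfrac{50}{256}.$$
The two-trial binomial with the same mean misses with probability $49/256$. Theorem 3 thus needs a different argument from Corollary 3.

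**Convex order does not extend to three-valued scores.** Take $K=2$ and leaves of masses $(1/2,1/4,1/4)$ with scores $(0,1,-1)$. Every prefix-optimal coupling selects the first leaf exactly once, so the absolute score sum is always $1$. Its IID expectation is $3/4$.

**Synchronization is essential.** Take $K=3$ and a target path with edge probabilities $(1/2,2/3)$. The synchronized optimum misses with probability $1/6$. Now let one lane wait while the other two split evenly. Couple the survivor's second step with the waiting lane's first step so that they never both leave the path. Every move has the correct conditional law, but the miss probability is $(1/3)^2=1/9$.

## 6 RELATED WORK AND SCOPE

**Relation to prior coupling methods.** The closest work is Anonymous (2027). The contract, the unpruned cases of Theorems 1 and 2, the use of one aggregate variance to identify optimizers, and the depth hierarchy for individual counts are theirs. The second bound in Eq. (5) is their conditional Jensen step, applied to truncated counts. Convex-order optimality of a single truncation at fixed mean is the classical stop-loss principle of reinsurance (Ohlin, 1969). Theorem 1 composes these two facts to optimize over couplings and controllers jointly.

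Gerber et al. (2019) proposed pivotal rounding as a negatively associated replacement for systematic resampling. Chauvet & Ruiz-Gazen (2016) proved that one pivotal draw has no more variance than a multinomial draw. Brändén & Jonasson (2012) proved that it is strongly Rayleigh, which together with Hoeffding (1956) yields the one-round binomial comparison. Our results concern whole trees, caps, and all pair-convex costs. Bilyk et al. (2021) introduced that cost class for energy minimization.

Our polynomial certificate follows the idea of Hurwitz's (1891) sum-of-squares proof of the arithmetic–geometric mean inequality. The iteration in Theorem 3(c) is the martingale form of the argument of John & Nirenberg (1961). The constant $\kappa_K$ is the familiar correlation-gap constant for coverage (see Agrawal et al., 2012).

**Scope and use.** Exact optimality is nodewise, for synchronized rounds and equal expected work. CPD uses no information about the target beyond what its profile contains. The best $K$-independent constant in Theorem 3(b) lies between $1/2$ and $1-1/e$, and we do not determine it. We report no experiments and make no claim about serving throughput.

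## 7 CONCLUSION

A universal occupancy optimum survives repeated adaptive pruning. For each feasible work profile, the optimal policies are exactly those that cap and balance locally. Pivotal rounding adds depth-free guarantees for all unions and nearly preserves hard budgets. Without pruning, it attains the best possible target-free coverage ratio and never loses to IID sampling on a pair-convex cost.

## A COMPLETE PROOFS

Sections A.1–A.3 prove the results of Section 3 from Eq. (2). Section A.4 proves a polynomial comparison for one pivotal draw. Its variance consequence is used for Theorem 3 in Sections A.5 and A.6. The full comparison gives Theorem 4 and Corollary 3 in Sections A.7 and A.8. No cited result is assumed.

### A.1 TRUNCATED MEANS AND THE LOCAL BOUNDS

For $X$ supported on $\{0,\dots,K\}$, the function $x\mapsto\mathbb E\min\{X,x\}$ is linear between consecutive integers. Its slopes are the tail probabilities of $X$, so it determines the law. Every convex $\phi$ on this support is an affine function plus a nonnegative combination of the functions $(n-j)_+=n-\min\{n,j\}$. Thus, for two such variables with equal means,
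$$X\preceq_{\rm cx}Y\iff\mathbb E\min\{X,j\}\ge\mathbb E\min\{Y,j\}\text{ for all integers }j\ge0.\tag{11}$$

*Proof of Lemma 1.* The variable $\min\{R_v,j\}$ is at most $R_v$ and at most $\min\{N_v,j\}$. This proves the first bound.

Under Eq. (6), $H_v(j)=G_v(j)$ for $j\le k_v$ and $H_v(j)=w_v$ for $j\ge k_v+1$, so equality holds. Conversely, assume equality for all $j$. Let $k$ be the least nonnegative integer with $R_v\le k+1$ almost surely. The upper bound in Eq. (6) holds, and the lower bound is trivial if $k=0$. If $k\ge1$, then $\mathbb P(R_v>k)>0$ and so $H_v(k)<w_v$. Hence $H_v(k)=G_v(k)$. Since $R_v\le N_v$, this forces $\min\{R_v,k\}=\min\{N_v,k\}$ almost surely, which gives the lower bound.

For the second bound, Eq. (2) gives
$$\mathbb E[\min\{N_c,j\}\mid\mathcal F_t]\le\min\{pR_v,j\}.$$
The right side has expectation $pH_v(j/p)$. On $\{pR_v\le j\}$, equality holds exactly when $N_c\le j$ almost surely on that event. On $\{pR_v\ge j\}$, it holds exactly when $N_c\ge j$ almost surely on that event. These conditions for all integers $j$ are equivalent to Eq. (7). □

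### A.2 THE UNIVERSAL OPTIMUM AND ITS EQUALITY CASES

*Proof of Theorem 1.* Suppose the caps above $v$ have been chosen and produce the prescribed work. Then $\mathbb EN_v\ge w_v$, by Eq. (2) and $w\in\mathcal W$. The continuous function $G_v$ runs from $0$ to $\mathbb EN_v$ on $[0,K]$, so Eq. (4) has a largest solution. Since $B_v$ is independent of $N_v$ and $G_v$ is linear between integers,
$$\mathbb ER_v=\mathbb EG_v(B_v)=G_v(b_v)=w_v.$$
Thus $\mathrm{CPD}(w)$ exists and has profile $w$. It satisfies Eq. (6) with $k_v=\lfloor b_v\rfloor$, and it satisfies Eq. (7). Its functions $G^*,H^*$ therefore attain both bounds in Eq. (5).

At the root, $G^\Pi=G^*$. If $G_v^\Pi\le G_v^*$, then for each integer $j$,
$$H_v^\Pi(j)\le\min\{w_v,G_v^\Pi(j)\}\le\min\{w_v,G_v^*(j)\}=H_v^*(j).$$
Interpolation extends this to all real arguments. For a child $c$ of probability $p$,
$$G_c^\Pi(j)\le pH_v^\Pi(j/p)\le pH_v^*(j/p)=G_c^*(j).$$
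Induction gives both inequalities at every node. The common profile makes the means of $N_v$ and $R_v$ agree across the two policies, so Eq. (11) proves Eq. (8). □

*Proof of Theorem 2.* By Theorem 1, CPD minimizes each variance separately. Since the weights are positive, (ii) says that every variance equals its CPD value. On $\{0,\dots,K\}$,
$$n^2=(2K-1)n-2\sum_{j=1}^{K-1}\min\{n,j\}.$$
The means agree and the truncated means are ordered. Equality of variances is therefore equivalent to equality of all truncated means, which is (i).

By Lemma 1, (iii) says that Eq. (5) holds with equality everywhere. Together with interpolation and $G_{\rm root}(x)=\min\{K,x\}$, these equalities determine every $G_v$ and $H_v$ recursively. CPD satisfies them, so (iii) is equivalent to (i). □

### A.3 PRICED WORK

*Proof of Corollary 1.* If $U_c$ is concave and maximized at $b_c$, then $x\mapsto\bar U_c(\min\{x,b_c\})$ is concave. By induction every $U_v$ is concave. Moreover, $U_c(\min\{n,b_c\})$ is the maximum of $U_c$ on $\{0,\dots,n\}$. For any policy, Eq. (2) and conditional Jensen give
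$$\mathbb EU_c(R_c)\le\mathbb EU_c(\min\{N_c,b_c\})\le\mathbb E\bar U_c(\min\{q_v(c)R_v,b_c\}).$$
Induction from the leaves shows that the expected utility of the subtree at $v$ is at most $\mathbb EU_v(R_v)$. At the root this is at most $U_{\rm root}(b_{\rm root})$. CPD with the stated caps attains every inequality. The recursion uses $O(K)$ operations per node and edge. □

### A.4 A SUM-OF-SQUARES CERTIFICATE FOR PIVOTAL ROUNDING

Introduce commuting variables $X_a$ for $a\in\mathcal A$. Identify a probability law $\mu$ with the *probability form* $\sum_a\mu(a)X_a$.

For homogeneous polynomials of equal degree, write $g\sqsubseteq h$ if $h-g$ is a finite, possibly empty, sum of terms $\ell^2\pi$. Here $\ell$ is a linear form whose coefficients sum to zero, and $\pi$ is homogeneous with nonnegative coefficients. This relation is transitive. It is preserved by addition and by multiplication by homogeneous polynomials with nonnegative coefficients.

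A symmetric cost $F$ of $n$ labels defines a linear functional by $\mathcal L_F(X_{a_1}\cdots X_{a_n})=F(a_1,\dots,a_n)$. For random labels $A_1,\dots,A_n$, its value at $\mathbb E\prod_rX_{A_r}$ is the expected cost. Equation (9) gives
$$g\sqsubseteq h\implies\mathcal L_F(g)\le\mathcal L_F(h)\quad\text{for pair-convex }F.\tag{12}$$

**Lemma 2 (Pivotal certificate).** *Let $x$ be nonnegative with integer sum $n$, let $M=\mathrm{Piv}(x)$, and let $\mu_i$ be probability forms. Then*
$$\mathbb E\prod_i\mu_i^{M_i}\sqsubseteq\Big(\frac1n\sum_ix_i\mu_i\Big)^n,\tag{13}$$
*where both sides mean $1$ if $n=0$.*

*Proof.* For probability forms $\alpha,\beta$, an integer $k\ge0$, and $\gamma=(\alpha+k\beta)/(k+1)$, expansion gives
$$\gamma^{k+1}-\alpha\beta^k=\gamma^{k+1}-(k+1)\gamma\beta^k+k\beta^{k+1}=(\gamma-\beta)^2\sum_{j=1}^kj\beta^{j-1}\gamma^{k-j}.$$
Hence
$$\alpha\beta^k\sqsubseteq\Big(\frac{\alpha+k\beta}{k+1}\Big)^{k+1}.\tag{14}$$

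Induct on the number of noninteger coordinates. If Eq. (13) holds for the vector of fractional parts, the integer parts can be restored one factor $\mu_i$ at a time by Eq. (14). Zero coordinates can be deleted. We may therefore assume that every coordinate lies in $(0,1)$. The empty case is trivial. Otherwise there are at least two coordinates. Put $s=x_1+x_2$, and denote the left side of Eq. (13) by $\Gamma$.

Let $x'=(s,x_3,\dots)$ if $s<1$, and $x'=(s-1,x_3,\dots)$ otherwise. Whichever way the first duel ends, the remaining duels are those of $\mathrm{Piv}(x')$. Attach a form $u$ to the first coordinate of $x'$ and the forms $\mu_3,\mu_4,\dots$ to the others. The expected product for $x'$ is then $\Gamma_0+u\Gamma_1$, where $\Gamma_0,\Gamma_1$ have nonnegative coefficients and do not depend on $u$.

If $s<1$, averaging over the first duel gives $\Gamma=\Gamma_0+u\Gamma_1$ with $u=(x_1\mu_1+x_2\mu_2)/s$. The induction hypothesis for $x'$ is exactly Eq. (13).

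If $s\ge1$, put
$$\lambda=\frac{1-x_2}{2-s},\qquad\alpha=\lambda\mu_1+(1-\lambda)\mu_2,\qquad u=(1-\lambda)\mu_1+\lambda\mu_2.$$
Averaging over the first duel gives
$$\Gamma=\lambda\mu_1(\Gamma_0+\mu_2\Gamma_1)+(1-\lambda)\mu_2(\Gamma_0+\mu_1\Gamma_1)=\alpha\Gamma_0+\mu_1\mu_2\Gamma_1.$$
Since $\alpha u-\mu_1\mu_2=\lambda(1-\lambda)(\mu_1-\mu_2)^2$, we obtain $\Gamma\sqsubseteq\alpha(\Gamma_0+u\Gamma_1)$. Apply the induction hypothesis to $x'$, whose sum is $n-1$, and then apply Eq. (14). The result is Eq. (13), because $\alpha+(s-1)u=x_1\mu_1+x_2\mu_2$. □

**The examples of Section 4.** The left side of Eq. (9) can be computed directly in each case.

- For $\phi(\#\{r:a_r\in C\})$, it is $(\sum_{a\in C}\sigma_a)^2$ times a second difference of $\phi$.
- For $\|\sum_rg(a_r)-\theta\|^2$, it is $2\|\sum_a\sigma_ag(a)\|^2$.
- For $\exp\sum_rg(a_r)$, it is a positive multiple of $(\sum_a\sigma_ae^{g(a)})^2$.
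- After shifting rewards to be nonnegative, the sum of the $j$ best is $\int_0^\infty\min\{j,\#\{r:g(a_r)>t\}\}\,dt$. Its negative is an integral of costs of the first type.

Apply Lemma 2 and Eq. (12) with $\mu_i=X_i$ and a squared centered sum. For real $g_i$ and $n\ge1$, this recovers the inequality of Chauvet & Ruiz-Gazen (2016):
$$\operatorname{Var}\Big(\sum_ig_iM_i\Big)\le\sum_ix_ig_i^2-\frac1n\Big(\sum_ix_ig_i\Big)^2.\tag{15}$$

### A.5 A VARIANCE INVARIANT FOR CAPS AND SPLITS

Consider a family $(T_n)_{n\ge0}$ of bounded random variables with $T_0=0$. Put
$$m(n)=\mathbb ET_n,\qquad\delta(n)=m(n)-m(n-1),\qquad Q(n)=m(n)-\operatorname{Var}T_n,$$
with the convention $\delta(0)=1$. Call the family *regular* if
$$1\ge\delta(1)\ge\delta(2)\ge\dots\ge0\qquad\text{and}\qquad Q(n)\ge n\,\delta(n)^2\text{ for all }n.\tag{16}$$
The families $T_n=0$ and $T_n=n$ are regular.

**Lemma 3 (Caps preserve regularity).** *If $(T_n)$ is regular and $B\sim\mathrm{Adj}(b)$ is independent of it, then $T'_n=T_{\min\{n,B\}}$ is regular.*

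*Proof.* Write $b=k+\beta$ with $k$ an integer and $0\le\beta<1$. Nothing changes for $n\le k$. The remaining increments are $\delta'(k+1)=\beta\delta(k+1)$ and $\delta'(n)=0$ for $n>k+1$, so they stay ordered. For $n\ge k+1$, the law of total variance and $\delta(k)\ge\delta(k+1)$ give
$$\begin{aligned}Q'(n)&=(1-\beta)Q(k)+\beta Q(k+1)-\beta(1-\beta)\delta(k+1)^2\\&\ge(k+\beta^2)\,\delta(k+1)^2\ \ge\ (k+1)\,\delta'(k+1)^2.\end{aligned}$$
This is the required bound at $n=k+1$. For larger $n$, only nonnegativity is required. □

**Lemma 4 (Pivotal splits preserve regularity).** *Let $(T_{c,n})_{n\ge0}$ be finitely many independent regular families. For a nonnegative vector $x$ with integer sum, let $S(x)=\sum_cT_{c,M_c}$, where $M=\mathrm{Piv}(x)$ is independent of these families. Then $\operatorname{Var}S(x)\le\mathbb ES(x)$. For every probability vector $q$, the family $(S(nq))_{n\ge0}$ is regular.*

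*Proof.* Let $x$ have sum $n\ge1$, since the zero vector is trivial. Write $x_c=k_c+\rho_c$ with $k_c=\lfloor x_c\rfloor$, and set
$$\delta_c^-=\delta_c(k_c),\qquad\delta_c^+=\delta_c(k_c+1),\qquad r=\sum_c\rho_c=n-\sum_ck_c.$$
Let $\theta=r^{-1}\sum_c\rho_c\delta_c^+$, with $\theta=0$ if $r=0$. The vector $I=M-k$ has the law of $\mathrm{Piv}(\rho)$, and
$$\mathbb E[S(x)\mid M]=\sum_cm_c(k_c)+\sum_c\delta_c^+I_c.$$
By Eq. (15), this conditional mean has variance at most $\sum_c\rho_c(\delta_c^+)^2-r\theta^2$. By regularity,
$$\mathbb EQ_c(M_c)\ge(1-\rho_c)k_c(\delta_c^-)^2+\rho_c(k_c+1)(\delta_c^+)^2.$$
The law of total variance now gives
$$\begin{aligned}\mathbb ES(x)-\operatorname{Var}S(x)&=\sum_c\mathbb EQ_c(M_c)-\operatorname{Var}\mathbb E[S(x)\mid M]\\&\ge\sum_ck_c\big[(1-\rho_c)(\delta_c^-)^2+\rho_c(\delta_c^+)^2\big]+r\theta^2\\&\ge\frac1n\Big(\sum_c\big[x_c\delta_c^++k_c(1-\rho_c)(\delta_c^--\delta_c^+)\big]\Big)^2.\end{aligned}\tag{17}$$
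The last step is Cauchy–Schwarz with the weights $k_c(1-\rho_c)$, $k_c\rho_c$, and $r$, whose total is $n$. This proves the first claim.

Now take $x=nq$. The mean is $m(n)=\sum_c\bar m_c(nq_c)$. As a function of real $n$, it is concave and nondecreasing, with slope at most $\sum_cq_c=1$. Its increments are therefore ordered as in Eq. (16).

The interval $[x_c-q_c,x_c]$ lies in $[k_c-1,k_c+1]\cap[0,\infty)$. Its part below $k_c$ has length $(q_c-\rho_c)_+$. Hence
$$n\,\delta(n)=\sum_c\big[x_c\delta_c^++n(q_c-\rho_c)_+(\delta_c^--\delta_c^+)\big].\tag{18}$$
If $\rho_c>0$, then $k_c\le n-1$. In all cases it follows that
$$n(q_c-\rho_c)_+=\big(k_c-(n-1)\rho_c\big)_+\le k_c(1-\rho_c).$$
Since $\delta_c^-\ge\delta_c^+$, the sum in the last line of Eq. (17) is at least the nonnegative quantity in Eq. (18). Thus $Q(n)\ge n\,\delta(n)^2$. □

### A.6 UNIONS AND WIDTH UNDER ARBITRARY CAPS

*Proof of Theorem 3.* Delete all strict descendants of nodes in $C$, which does not affect $R_C$. At each remaining node, consider the contribution of its subtree to $R_C$. This defines two families, one indexed by the number of retained lanes and one by the number of arrivals.

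At a leaf of the reduced tree, the first family is $T_n=n$ if the leaf belongs to $C$, and $T_n=0$ otherwise. Lemma 3 passes from retained lanes to arrivals. Distinct subtrees use independent coins, so Lemma 4 passes from arrivals at the children to retained lanes at their parent. Every family is therefore regular. At the root, $Q(K)\ge0$ proves (a).

Part (b) is trivial if $m=0$. Otherwise, Cauchy–Schwarz and (a) give
$$\mathbb P_{\rm CPD}(R_C>0)\ge\frac{m^2}{\mathbb ER_C^2}\ge\frac m{1+m}\ge\frac12\min\{1,m\}.$$
A policy with the same profile has $\mathbb E_\Pi R_C=m$, so its hit probability is at most $\min\{1,m\}$.

For (c), process the reduced tree one node at a time in breadth-first order, revealing each cap coin and each duel separately. Let $\mathcal G_s$ record the first $s$ of these coins, and put $Z_s=\mathbb E[R_C\mid\mathcal G_s]$. The number of coins is bounded, and we keep $Z_s=R_C$ after the last one. We claim that
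$$\operatorname{Var}(R_C\mid\mathcal G_s)\le Z_s,\qquad|Z_{s+1}-Z_s|\le1.\tag{19}$$

Given $\mathcal G_s$, the count $R_C$ is a sum of independent terms of three kinds. There are nonnegative constants from finished leaves, and members of regular families from waiting nodes. There is also at most one term $S(x)$ from an unfinished rounding with current vector $x$, whose remaining duels are exactly those of $\mathrm{Piv}(x)$. Each term has variance at most its mean, by regularity or Lemma 4. This proves the first claim.

Revealing a cap coin either leaves the conditional mean unchanged or moves one term within an interval $[m(k),m(k+1)]$ of length at most one. During a rounding, the relevant conditional mean is $\sum_c\bar m_c(x_c)$. A duel raises one coordinate and lowers another by the same amount, which is less than one. Each $\bar m_c$ is nondecreasing with slope at most one, so the net change is at most one in absolute value. This proves the second claim.

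Put $a_i=(\sqrt W+i)^2$ and $\tau_0=0$. For $i\ge1$, let $\tau_i$ be the first time that $Z_s\ge a_i-1$, or infinity if there is no such time. Since $Z_0\le a_0<a_1-1$ and the jumps are at most one, $Z_{\tau_i}\le a_i$ whenever $\tau_i$ is finite. To reach the next threshold, the martingale must rise by at least $a_{i+1}-1-a_i=2\sqrt{a_i}$. On $\{\tau_i<\infty\}$, Kolmogorov's maximal inequality for martingales and Eq. (19) give
$$\mathbb P(\tau_{i+1}<\infty\mid\mathcal G_{\tau_i})\le\frac{\operatorname{Var}(R_C\mid\mathcal G_{\tau_i})}{4a_i}\le\frac14.$$
Thus $\mathbb P(\tau_j<\infty)\le4^{-j}$. The event $R_C\ge a_j$ implies $\tau_j<\infty$, which proves (c). □

### A.7 THE NONSEPARABLE HIERARCHY AND ITS CONVERSE

*Proof of Theorem 4.* Assume (i). Let $\mu_v$ be the probability form of the final label of one lane started at $v$, so that $\mu_v=\sum_cq_v(c)\mu_c$. The samplers $\mathrm{PD}_L$ and $\mathrm{PD}_{L+1}$ have the same joint count law at depth $L$. Conditional on these counts, their label polynomials are respectively
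$$\prod_v\mu_v^{N_v}\qquad\text{and}\qquad\prod_v\mathbb E\Big[\prod_c\mu_c^{M_{v,c}}\ \Big|\ N_v\Big],\quad M_v=\mathrm{Piv}(N_vq_v).$$
Apply Lemma 2 one factor at a time. The second polynomial is $\sqsubseteq$ the first. Equation (12) and averaging over the counts prove (ii).

Statement (ii) implies (iii), because PD is prefix-optimal.

Finally, suppose (i) fails for some $a_3,\dots,a_K$ and zero-sum $\sigma$. Define the symmetric bilinear form
$$\langle\xi,\zeta\rangle=\sum_{a,a'}\xi_a\zeta_{a'}F(a,a',a_3,\dots,a_K).$$
After rescaling, $\sigma=\mu-\nu$ for two probability laws, and $\langle\sigma,\sigma\rangle<0$.

Build a tree of depth four. The root has $K-2$ children of probability $1/K$, which lead surely to the labels $a_3,\dots,a_K$. Its remaining child has probability $2/K$ and splits evenly in round 2. The first branch draws its label from $\mu$ in round 3. The second takes a deterministic step in round 3 and draws its label from $\nu$ in round 4.

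The counts at depths one and two are deterministic under PD, and hence under every prefix-optimal coupling. Exactly one lane enters each of the two branches. The first label and the identity of the second lane are $\mathcal F_3$-measurable, so Eq. (1) makes the two labels independent. Every prefix-optimal coupling therefore has expected cost $\langle\mu,\nu\rangle$.

Under $\mathrm{PD}_1$, these two lanes have independent labels with law $(\mu+\nu)/2$. Its expected cost is
$$\langle\mu,\nu\rangle+\tfrac14\langle\sigma,\sigma\rangle<\langle\mu,\nu\rangle.$$
Thus (iii) fails. □

### A.8 THE SHARP COVERAGE CONSTANT

*Proof of Corollary 3.* The case $K=1$ is trivial, so let $K\ge2$. Convex functions of $R_C$ are pair-convex costs, and Theorem 4 gives the binomial comparison. Applying it to $(1-n)_+$ gives the first inequality in Eq. (10).

The function $\theta\mapsto1-(1-\theta)^K$ is concave and increasing on $[0,1]$. It vanishes at zero and equals $\kappa_K$ at $1/K$, so it is at least $\kappa_K\min\{1,K\theta\}$. The union bound gives $\mathbb P_\Pi(R_C>0)\le\min\{1,KP(C)\}$, proving the second inequality.

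For sharpness, take one round with $Kn$ equally likely leaves, and let $C$ be a uniformly random $n$-subset. Any batch contains at most $K$ distinct leaves. Averaged over $C$, its hit probability is at most
$$1-\binom{Kn-n}{K}\Big/\binom{Kn}{K},$$
which tends to $\kappa_K$ as $n\to\infty$. For each sampler, some fixed $C$ is hit no more often than this average. A competitor can choose one lane uniformly, send it uniformly into that $C$, and send the others uniformly into its complement. Each lane is then uniform, so this one-round coupling is causal, and it hits $C$ surely.

For PBD, take $K^2$ equally likely leaves in the order $0,\dots,K^2-1$. Its shifted $K$-point grid selects one uniformly random residue class modulo $K$. It therefore hits the multiples of $K$ with probability $1/K$, whereas the preceding competitor hits them surely. Conversely, a single lane already hits any $C$ with probability $P(C)\ge\min\{1,KP(C)\}/K$. The constant for PBD is exactly $1/K$. □
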